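\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\allowdisplaybreaks

\title[A Unique Nash Equilibrium with Singular Interactions]{A Unique Nash Equilibrium in Mean Field Games with Singular Interactions under an Averaged Smallness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\tableofcontents

\section*{Acknowledgments}
The game studied here, and its formulation through labelled trajectories, are taken from Block and Reyes Rivas \cite{BR}. Other borrowed ideas are credited in the introduction or where they are used.

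\section{Introduction}

Block and Reyes Rivas \cite{BR} consider a deterministic Mean Field Game whose players interact through two even kernels of class $C^3$. They obtain a unique Nash equilibrium for non-atomic data when the horizon $T$ is small compared with the supremum norms of the two Hessians. The wider theory offers two main routes to uniqueness. One is Lasry--Lions monotonicity \cite{LL}, which asks the kernels to be conditionally positive definite and can accommodate singularities \cite{Lo1}. The other is a pointwise bound on second derivatives, as in the short time theory \cite{GS,Ma}, in displacement monotonicity \cite{GM,MM}, and in its semi-monotone refinements \cite{BM,JM}. All the works in this second group need the kernels to be at least semiconvex. Many kernels from aggregation models, such as Morse potentials, fit neither route, however small $T$ is. Bardi and Cardaliaguet \cite{BC} treat such kernels in a discounted game, without uniqueness.

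\smallskip

We show that the supremum of the Hessian can be replaced by an \emph{average over the players}, so that dispersion of the population makes up for roughness of the kernel. Our Lagrangian is convex, strongly convex in the velocity, and has a bounded Hessian. Theorem \ref{main} gives existence and uniqueness under a smallness condition on the average. It contains the result of \cite{BR}, and the rough parts of the kernels need not be even, semiconvex, bounded or monotone. The condition holds for short horizons, and on any given horizon after a large enough dilation of the datum, in two settings (Theorem \ref{classes}). In the first, the kernel has a singularity of the order of $|x|^{2-\sigma}$ with $0<\sigma<d$, is bounded below near the origin, and the datum has a bounded Riesz potential $\int|q-X_*|^{-\sigma}$. In the second, the Hessian of the kernel lies in $L^p$ with $p>\max\{1,d/2\}$ and the datum has a density in the dual space $L^{p'}$.

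\smallskip

These hypotheses are sharp in the following sense (Theorem \ref{sharp}). A bounded Riesz potential is necessary for the first class of kernels to admit classical solutions. Among data of Frostman dimension $s$, a horizon of uniqueness common to that class and its smooth perturbations is guaranteed exactly when $s>\sigma$. The exponents $d/2$ and $p'$ cannot be lowered. As far as we know, both the uniqueness theorem for rough kernels and these converses are new. We claim no novelty when the rough parts vanish, since that case is essentially displacement semi-monotonicity.

\smallskip

The main difficulty is that an arbitrary equilibrium might concentrate, and its players would then face a singular cost with no Euler--Lagrange equation. We compare it with a regular equilibrium of an auxiliary game by exchanging strategies, as Lasry and Lions do (see \cite{GV} for the Lagrangian form). Their sign condition is replaced by an inequality in which only one of the two populations is regular. This inequality is in the spirit of Loeper's estimate \cite{Lo2} and of the modulated energy method \cite{Se}. Weak--strong uniqueness for monotone games is studied in \cite{FGV}.

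\section{Initial Assumptions}

Let $\Omega=(0,1)$ and $\HH=L^2(\Omega;\R^d)$. A tilde indicates evaluation at a second label $\tilde\omega$, and $\E$ denotes integration over all labels present. For $X\in\HH$ and a function $\Theta$ on $\R^d$ we write
\begin{equation*}
\Theta[X](q)=\int_\Omega\Theta(q-X(\tilde\omega))\,d\tilde\omega .
\end{equation*}

The Lagrangian $L\in C^2(\R^{2d})$ satisfies, for some $\lambda_0,\Lambda>0$ and all $q,v,h,k\in\R^d$,
\begin{equation}\label{assL}
\lambda_0|k|^2\le\big\langle\nabla^2L(q,v)(h,k),(h,k)\big\rangle\le\Lambda(|h|^2+|k|^2).
\end{equation}
The upper bound is not listed among the assumptions of \cite{BR}, but it is used in the proofs of Theorems 3 and 6 there. Let $H(q,\cdot)$ be the Legendre transform of $L(q,\cdot)$. Then $\nabla_pH(q,\cdot)$ is the inverse of $\nabla_vL(q,\cdot)$, and $\nabla_pH$ is Lipschitz.

We split each interaction kernel into a smooth part and a rough part:
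\begin{equation*}
\Phi=\Phi_0+\Phi_1,\qquad\Psi=\Psi_0+\Psi_1 .
\end{equation*}
For the smooth parts we assume that, for some $a,b\in[0,\Lambda]$,
\begin{equation}\label{assS}
\Phi_0,\Psi_0\in C^2(\R^d)\text{ are even},\qquad -aI_d\le\nabla^2\Phi_0\le\Lambda I_d,\qquad -bI_d\le\nabla^2\Psi_0\le\Lambda I_d .
\end{equation}
We fix $T_0,\delta>0$ such that every $\xi\in H^1(0,T_0;\R^d)$ with $\xi(T_0)=0$ satisfies
\begin{equation}\label{assC}
\lambda_0\int_0^{T_0}|\dot\xi|^2\,dt-a\int_0^{T_0}|\xi|^2\,dt-b|\xi(0)|^2\ge\delta\int_0^{T_0}|\dot\xi|^2\,dt .
\end{equation}
Extension by zero shows that \eqref{assC} then holds on every shorter interval. We will often use that
\begin{equation}\label{poinc}
|\xi(t)|^2\le(T-t)\int_0^T|\dot\xi|^2\,ds\qquad\text{if }\xi(T)=0 .
\end{equation}
In particular \eqref{assC} holds with $\delta=\lambda_0-aT_0^2/2-bT_0$ whenever this number is positive. That is the condition of \cite[Assumption 1.3]{JM}, and it follows from the smallness condition of \cite{BR}. If $a=b=0$, every $T_0$ is allowed.

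The rough parts are measured as follows. Let $g:\R^d\to[0,\infty]$ be even, Borel and not identically infinite. A Borel function $\Theta:\R^d\to(-\infty,\infty]$ has \emph{gauge} $g$ if it is finite on $\{g<\infty\}$ and there is a Borel map $D\Theta:\R^d\to\R^d$ with
\begin{align}
|D\Theta(x)-D\Theta(y)|&\le(g(x)+g(y))|x-y| &&\text{if }g(x),g(y)<\infty,\label{G1}\\
\Theta(y)&\ge\Theta(x)+\langle D\Theta(x),y-x\rangle-g(x)|y-x|^2&&\text{if }g(x)<\infty,\ y\in\R^d.\label{G2}
\end{align}
One should think of $g$ as the local size of the Hessian. Condition \eqref{G1} says that $g$ is a gradient of $D\Theta$ in the sense of Haj\l asz \cite{Ha}.

Finally, let $X_*\in\HH$ be the prescribed terminal position and let $M\ge1$. A map $S:\R^d\to\R^d$ is \emph{$M$--bi-Lipschitz} if $M^{-1}|x-y|\le|S(x)-S(y)|\le M|x-y|$ for all $x,y$. Set
\begin{equation*}
\HH_M=\{S\circ X_*: S\text{ is $M$--bi-Lipschitz}\},\qquad
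\kappa_M(g)=\sup\{g[X](q):X\in\HH_M,\ q\in\R^d\}.
\end{equation*}
The set $\HH_M$ is closed in $\HH$. Indeed, a convergent sequence $S_n\circ X_*$ has a subsequence converging almost everywhere, and the Arzel\`a--Ascoli Theorem then applies to the maps $S_n$.

\section{A Unique Nash Equilibrium}

A \emph{collective trajectory} is an element of
\begin{equation*}
\X=\{\gamma\in L^2(\Omega;H^1(0,T;\R^d)):\gamma(T)=X_*\}.
\end{equation*}
This affine space is complete for the distance $\|\gamma-\bar\gamma\|_\X=(\E\int_0^T|\dot\gamma-\dot{\bar\gamma}|^2dt)^{1/2}$. A player who follows the path $r\in H^1(0,T;\R^d)$ against $\gamma$ pays
\begin{equation*}
J[r;\gamma]=\int_0^T L(r,\dot r)+\Phi[\gamma(t)](r(t))\,dt+\Psi[\gamma(0)](r(0)).
\end{equation*}
This is the individual cost $B_0^T$ of \cite{BR}. It is well defined in $(-\infty,\infty]$, because \eqref{G2} bounds the rough parts below by a quadratic function. We call $\gamma\in\X$ a \emph{Nash equilibrium} if, for almost every $\omega$,
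\begin{equation*}
J[\gamma(\cdot,\omega);\gamma]\le J[r;\gamma]\qquad\text{for all $r$ with }r(T)=X_*(\omega).
\end{equation*}
A \emph{classical solution} is a pair $u\in C^1([0,T]\times\R^d)$, $\gamma\in\X$, with $\nabla_qu(t,\cdot)$ Lipschitz uniformly in $t$, such that
\begin{equation}\label{system}
\begin{dcases}
\partial_tu(t,q)+H(q,\nabla_qu(t,q))-\Phi[\gamma(t)](q)=0,\\
\dot\gamma(t,\omega)=\nabla_pH\big(\gamma(t,\omega),\nabla_qu(t,\gamma(t,\omega))\big),\\
u(0,q)=\Psi[\gamma(0)](q).
\end{dcases}
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{assL}, \eqref{assS} and \eqref{assC}. There is $M\ge1$, depending only on $\lambda_0,\Lambda,\delta,T_0$, with the following property. Let $0<T\le T_0$ and $X_*\in\HH$, and let $\Phi_1,\Psi_1$ have gauges $g_\Phi,g_\Psi$ with
\begin{equation}\label{small}
T^2\kappa_M(g_\Phi)+T\kappa_M(g_\Psi)\le\frac{\delta}{25}.
\end{equation}
Then the game has exactly one Nash equilibrium $\gamma\in\X$. It has the form $\gamma(t)=S_t\circ X_*$ with each $S_t$ $M$--bi-Lipschitz, and it is part of a classical solution $(u,\gamma)$.
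\end{theorem}

Taking $\Phi_1=\Psi_1=0$ recovers the result of \cite{BR}. Uniqueness also holds among mixed equilibria, that is, among probability measures on $H^1(0,T;\R^d)$ with finite second moment and the prescribed terminal law. Indeed, such a measure is the law of a collective trajectory ending at some $X_*'$ distributed as $X_*$. The theorem applies to $X_*'$, and its equilibrium is $S_t\circ X_*'$.

We now make \eqref{small} concrete. For $0<\sigma<d$ and $A>0$, let $\K_\sigma(A)$ be the set of $\Theta:\R^d\to(-\infty,\infty]$ of class $C^2$ on $\R^d\setminus\{0\}$ such that, for $x\ne0$ and $|y|\le|x|$,
\begin{equation}\label{class}
|\nabla\Theta(x)|\le A|x|^{1-\sigma},\qquad\|\nabla^2\Theta(x)\|\le A|x|^{-\sigma},\qquad\Theta(y)\ge\Theta(x)-A|x|^{2-\sigma}.
\end{equation}
For suitable $A$ this class contains $\pm|x|^{2-\sigma}$ if $\sigma<2$, the kernel $-\log|x|$ if $\sigma=2$, and $|x|^{2-\sigma}$ if $\sigma>2$. The powers may be multiplied by any positive $C^2$ function of $x/|x|$. For $\sigma=1<d$ it contains the Morse potentials $e^{-|x|}-ke^{-|x|/\ell}$. When $0<k<1<\ell$ and $k\ell^d>1$, these are not semiconvex and have negative integral, so they are neither displacement semi-monotone nor Lasry--Lions monotone. Define
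\begin{equation*}
U_\sigma(X)=\sup_{q\in\R^d}\E|q-X|^{-\sigma},\qquad
I_\sigma(X)=\sup_{O\subset\Omega,\ |O|>0}\frac1{|O|}\int_{O^2}|X(\omega)-X(\tilde\omega)|^{-\sigma}\,d\omega d\tilde\omega .
\end{equation*}
Clearly $I_\sigma\le U_\sigma$. We call $X$ \emph{$s$--Frostman} if $|\{\omega:|X(\omega)-q|\le\rho\}|\le C\rho^s$ for some $C$ and all $q,\rho$. Summing over dyadic shells shows that $U_\sigma(X)<\infty$ if this holds with $s>\sigma$.

\begin{theorem}\label{classes}
Assume \eqref{assL}, \eqref{assS} and \eqref{assC}, and let $0<T\le T_0$ and $X_*\in\HH$. The conclusions of Theorem \ref{main} hold in each of the following cases, where $c>0$ depends only on $\lambda_0,\Lambda,\delta,T_0,d$ and on $\sigma$ or $p$.
\begin{enumerate}
\item[(i)] $0<\sigma<d$, $\Phi_1\in\K_\sigma(A_\Phi)$, $\Psi_1\in\K_\sigma(A_\Psi)$, and
\begin{equation*}
(T^2A_\Phi+TA_\Psi)\,U_\sigma(X_*)\le c .
\end{equation*}
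\item[(ii)] $\max\{1,d/2\}<p<\infty$, the kernels $\Phi_1,\Psi_1\in W^{2,p}_{\mathrm{loc}}(\R^d)$ are continuous, the law of $X_*$ has a density $m_*$, and with $p'=p/(p-1)$,
\begin{equation*}
\big(T^2\|\nabla^2\Phi_1\|_{L^p}+T\|\nabla^2\Psi_1\|_{L^p}\big)\|m_*\|_{L^{p'}}\le c .
\end{equation*}
\end{enumerate}
\end{theorem}

When the norms are finite, both conditions hold for small $T$. Replacing $X_*$ by $RX_*$ multiplies their left sides by $R^{-\sigma}$ and $R^{-d/p}$. Hence, if $a=b=0$, they also hold on any given horizon once $R$ is large.

\begin{theorem}\label{sharp}
Let $L(q,v)=|v|^2/2$, $\Phi=0$ and $0<\sigma<d$.
\begin{enumerate}
\item[(i)] If $U_\sigma(X_*)=\infty$, then for every $\varepsilon>0$ there is $\Psi\in\K_\sigma(\varepsilon)$ such that no classical solution exists for any $T>0$.
\item[(ii)] If $X_*$ is non-atomic and $I_\sigma(X_*)=\infty$, then for all $T,\varepsilon>0$ there are smooth even $\Psi_0,\Psi_1$, with $\|\nabla^2\Psi_0\|_{L^\infty}\le\varepsilon$ and $\Psi_1\in\K_\sigma(\varepsilon)$, for which the game has at least two Nash equilibria. There is such an $X_*$ which is $s$--Frostman for every $s\in(0,\sigma]$.
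\item[(iii)] Let $1<p<\infty$ and $1\le\ell<p'$. There is $X_*$ with a density in $L^\ell$ such that, for all $T,\varepsilon>0$, some smooth even $\Psi$ with $\|\nabla^2\Psi\|_{L^p}\le\varepsilon$ gives at least two Nash equilibria.
\item[(iv)] Let $1<p\le d/2$ and let $X_*$ be bounded. For all $T,\varepsilon>0$, some continuous even $\Psi\in W^{2,p}_{\mathrm{loc}}$ with $\|\nabla^2\Psi\|_{L^p}\le\varepsilon$ gives infinitely many Nash equilibria.
\end{enumerate}
\end{theorem}

Sections \ref{secfield}--\ref{secHJ} prove Theorem \ref{main}. Theorems \ref{classes} and \ref{sharp} are proved in Sections \ref{secgauge} and \ref{secsharp}.

\section{The Interaction Generated by a Regular Population}\label{secfield}

Throughout this section $\Theta$ has gauge $g$ and $\kappa=\kappa_M(g)<\infty$.

\subsection{Regularity of the Cost}

\begin{lemma}\label{field}
There is a constant $C$ such that, for all $x\in\R^d$,
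\begin{equation}\label{growth}
|\Theta(x)|\le C(1+|x|^2+g(x)),\qquad|D\Theta(x)|\le C(1+|x|+g(x)).
\end{equation}
For $X\in\HH_M$ the function $\Theta[X]$ is differentiable, and its gradient $D\Theta[X]$ is $2\kappa$--Lipschitz. Both $\Theta[X](q)$ and $D\Theta[X](q)$ are continuous in $(X,q)\in\HH_M\times\R^d$.
\end{lemma}

\begin{proof}
Exchange $x$ and $y$ in \eqref{G2} and use \eqref{G1}. For $g(x),g(y)<\infty$ this gives
\begin{equation}\label{G3}
\Theta(y)\le\Theta(x)+\langle D\Theta(x),y-x\rangle+(g(x)+2g(y))|y-x|^2 .
\end{equation}
Choose $R$ with $|\{|X_*|\le R\}|\ge1/2$. Since $g[X_*]\le\kappa$, every $x$ lies within distance $R$ of a point $z$ with $g(z)\le2\kappa$. Fix one point $z_0$ with $g(z_0)\le2\kappa$. Applying \eqref{G1} and \eqref{G3} from $z_0$ to $z$, and then from $z$ to $x$, gives the upper bounds for $|D\Theta(x)|$ and $\Theta(x)$ in \eqref{growth}. The lower bound for $\Theta$ is \eqref{G2} at $z_0$.

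By \eqref{growth}, the integrals $\Theta[X](q)$ and $D\Theta[X](q)$ converge absolutely. Put $x=q-X(\tilde\omega)$ and $y=x+h$ in \eqref{G1}, \eqref{G2} and \eqref{G3}, and integrate in $\tilde\omega$. We get
\begin{gather*}
|D\Theta[X](q+h)-D\Theta[X](q)|\le2\kappa|h|,\\
\big|\Theta[X](q+h)-\Theta[X](q)-\langle D\Theta[X](q),h\rangle\big|\le3\kappa|h|^2 .
\end{gather*}

It remains to prove continuity. Integrating $g[X_*]\le\kappa$ over $B(x,R+1)$ gives $\int_{B(x,1)}g\le2\kappa|B(0,R+1)|$ for every $x$. Let $\varphi$ be an even smooth probability density supported in $B(0,\rho)$, with $\rho\le1$. By \eqref{growth}, $\varphi*\Theta$ is continuous with at most quadratic growth. Hence $(\varphi*\Theta)[X](q)$ is continuous on $\HH\times\R^d$. For $X\in\HH_M$ this function equals $\varphi*(\Theta[X])$, which differs from $\Theta[X]$ by at most $\kappa\rho^2$. Letting $\rho\to0$ proves the continuity of $\Theta[X](q)$. The gradient is a uniform limit of difference quotients, so it is continuous as well.
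\end{proof}

\subsection{Comparison of Two Populations}

The second inequality below is the key to uniqueness, because it asks nothing of $Y$.

\begin{lemma}\label{compare}
\emph{(i)} If $X,\bar X,X'\in\HH_M$ and $\xi\in\HH$, then
\begin{equation*}
\big|\E\langle D\Theta[X](X')-D\Theta[\bar X](X'),\xi\rangle\big|\le2\kappa\|X-\bar X\|_\HH\|\xi\|_\HH .
\end{equation*}
\emph{(ii)} If $X\in\HH_M$ and $Y\in\HH$, then the last three terms of
\begin{equation*}
Q_\Theta(X,Y)\coloneqq\E\,\Theta(Y-\tilde Y)-\E\,\Theta(Y-\tilde X)-\E\,\Theta(X-\tilde Y)+\E\,\Theta(X-\tilde X)
\end{equation*}
converge absolutely, and $Q_\Theta(X,Y)\ge-6\kappa\|Y-X\|_\HH^2$.
\end{lemma}

\begin{proof}
(i) Let $\zeta=X-\bar X$. By \eqref{G1}, the left side is at most $\E[g(X'-\tilde X)|\xi||\tilde\zeta|]$ plus the same term with $\bar X$ in place of $X$. Since $g$ is even, the integral of $g(X'-\tilde X)$ in either label is at most $\kappa$. The Cauchy--Schwarz Inequality gives
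\begin{equation*}
\E\big[g(X'-\tilde X)|\xi||\tilde\zeta|\big]\le\E\big[g(X'-\tilde X)|\xi|^2\big]^{1/2}\,\E\big[g(X'-\tilde X)|\tilde\zeta|^2\big]^{1/2}\le\kappa\|\xi\|_\HH\|\zeta\|_\HH .
\end{equation*}
The other term is bounded in the same way.

(ii) Absolute convergence follows from \eqref{growth}, integrating $g$ first in a label carried by $X$. Let $\xi=Y-X$. For the same reason $|D\Theta(X-\tilde X)|(|\xi|+|\tilde\xi|)$ is integrable. We have $g(X-\tilde X)<\infty$ almost everywhere, and $\E[g(X-\tilde X)|\xi-\tilde\xi|^2]\le4\kappa\|\xi\|_\HH^2$. Thus \eqref{G2} yields
\begin{equation*}
\E\,\Theta(Y-\tilde Y)\ge\E\,\Theta(X-\tilde X)+\E\langle D\Theta(X-\tilde X),\xi-\tilde\xi\rangle-4\kappa\|\xi\|_\HH^2 .
\end{equation*}
The reflected kernel $x\mapsto\Theta(-x)$ also has gauge $g$. Applying Lemma \ref{field} to $\Theta$ and to its reflection, we obtain
\begin{align*}
\E\,\Theta(Y-\tilde X)&\le\E\,\Theta(X-\tilde X)+\E\langle D\Theta(X-\tilde X),\xi\rangle+\kappa\|\xi\|_\HH^2,\\
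\E\,\Theta(X-\tilde Y)&\le\E\,\Theta(X-\tilde X)-\E\langle D\Theta(X-\tilde X),\tilde\xi\rangle+\kappa\|\xi\|_\HH^2 .
\end{align*}
When these three bounds are inserted in $Q_\Theta$, the terms of order zero and one cancel.
\end{proof}

\section{The Existence and Uniqueness of Optimal Individual Paths}\label{secind}

\subsection{Existence and Uniqueness}

Let $0<T\le T_0$. We call $F=F_0+F_1:[0,T]\times\R^d\to\R$ and $G=G_0+G_1:\R^d\to\R$ an \emph{admissible pair} if the following hold:
\begin{itemize}
\item $F$ and $\nabla_qF$ are continuous;
\item $F_0(t,\cdot)$ and $G_0$ are $C^2$ and obey the Hessian bounds of $\Phi_0$ and $\Psi_0$ in \eqref{assS};
\item $\nabla_qF_1(t,\cdot)$ is $a_1$--Lipschitz and $\nabla G_1$ is $b_1$--Lipschitz, where $T^2a_1+Tb_1\le\delta/2$.
\end{itemize}
For such a pair, set
\begin{equation*}
B_t(r)=\int_0^tL(r,\dot r)+F(s,r(s))\,ds+G(r(0)).
\end{equation*}
This functional has a Lipschitz derivative $B_t'$ on $H^1(0,t;\R^d)$.

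\begin{proposition}\label{indiv}
For $0<t\le T$ and $x\in\R^d$, the functional $B_t$ has exactly one critical point $r$ among paths with $r(t)=x$. Every other such path $\bar r$ satisfies
\begin{equation}\label{gap}
B_t(\bar r)-B_t(r)\ge\frac\delta4\int_0^t|\dot{\bar r}-\dot r|^2\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $r,\bar r$ be any two paths with $r(t)=\bar r(t)$, and let $\xi=r-\bar r$. By \eqref{assL}, \eqref{assC} and \eqref{poinc},
\begin{equation}\label{mono}
\big(B_t'(r)-B_t'(\bar r)\big)\xi\ge\int_0^t\lambda_0|\dot\xi|^2-(a+a_1)|\xi|^2\,ds-(b+b_1)|\xi(0)|^2\ge\frac\delta2\int_0^t|\dot\xi|^2\,ds .
\end{equation}
So $B_t$ is continuous and strongly convex on a closed affine subspace of a Hilbert space. It therefore has a minimizer, which is its only critical point. Integrating \eqref{mono} along a segment gives \eqref{gap}.
\end{proof}

\subsection{Euler--Lagrange Equation and Separation of Minimizers}

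Integration by parts shows that $r$ is critical if and only if its momentum $Z=\nabla_vL(r,\dot r)$ satisfies
\begin{equation}\label{EL}
\dot r=\nabla_pH(r,Z),\qquad\dot Z=\nabla_qL(r,\dot r)+\nabla_qF(s,r),\qquad Z(0)=\nabla G(r(0)).
\end{equation}
In particular $r$ and $Z$ are $C^1$. Let $r_q$ be the minimizer of $B_T$ with $r_q(T)=q$, and let $Z_q$ be its momentum. By \eqref{EL}, $r_q$ is also critical for every $B_t$.

\begin{proposition}\label{bilip}
There is $M\ge1$, depending only on $\lambda_0,\Lambda,\delta,T_0$, such that for every admissible pair, all $q,\bar q\in\R^d$ and all $s,t\in[0,T]$,
\begin{equation}\label{harnack}
|r_q(s)-r_{\bar q}(s)|+T|Z_q(s)-Z_{\bar q}(s)|\le M|r_q(t)-r_{\bar q}(t)| .
\end{equation}
Consequently $S_t:q\mapsto r_q(t)$ is $M$--bi-Lipschitz, and $q\mapsto r_q$ is Lipschitz into $C^1([0,T];\R^d)$.
\end{proposition}

\begin{proof}
Write $\xi=r_q-r_{\bar q}$ and $\eta=Z_q-Z_{\bar q}$. Constants $C$ depend only on $\lambda_0,\Lambda,\delta,T_0$. Note that $T^2(2\Lambda+a_1)+T(2\Lambda+b_1)\le C$.

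We first show that
\begin{equation}\label{back}
|\xi(0)|\le C|\xi(t)|\qquad(0<t\le T).
\end{equation}
Put $h=\xi(t)$ and $\zeta=\xi-h$. Since $\zeta(t)=0$, we have $B_t'(r_q)\zeta=B_t'(r_{\bar q})\zeta=0$. Applying \eqref{mono} to $r_q$ and $r_{\bar q}+h$, and then \eqref{poinc}, we find
\begin{align*}
\frac\delta2\|\dot\zeta\|_{L^2(0,t)}^2&\le\big(B_t'(r_{\bar q})-B_t'(r_{\bar q}+h)\big)\zeta\\
&\le|h|\left(\int_0^t(2\Lambda+a_1)|\zeta|+\Lambda|\dot\zeta|\,ds+(\Lambda+b_1)|\zeta(0)|\right)
\le\frac{C}{\sqrt T}\,|h|\,\|\dot\zeta\|_{L^2(0,t)} .
\end{align*}
Hence $|\zeta(0)|\le\sqrt T\|\dot\zeta\|_{L^2(0,t)}\le C|h|$, which proves \eqref{back}.

Next, \eqref{assL} and \eqref{EL} give
\begin{equation*}
\lambda_0|\dot\xi|\le|\eta|+\Lambda|\xi|,\qquad|\dot\eta|\le\Lambda|\dot\xi|+(2\Lambda+a_1)|\xi|,\qquad|\eta(0)|\le(\Lambda+b_1)|\xi(0)| .
\end{equation*}
So $n=|\xi|+T|\eta|$ satisfies $\dot n\le(C/T)n$ almost everywhere, and $n(0)\le C|\xi(0)|$. Gronwall's Lemma gives $n(s)\le C|\xi(0)|$, and \eqref{back} turns this into \eqref{harnack}. The last assertions follow by taking $s=T$ or $t=T$ and using the bound on $\dot\xi$.
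\end{proof}

This $M$ is the constant of Theorem \ref{main}. In the next two sections we assume \eqref{small}.

\section{The Existence and Uniqueness of the Equilibrium}

\subsection{Regular Equilibria}

Let $\X_M$ be the set of $\gamma\in\X$ with $\gamma(t)\in\HH_M$ for all $t$. It is closed in $\X$ and contains the constant trajectory $X_*$. For $\beta\in\X$ and $\gamma\in\X_M$, we let $\beta$ generate the smooth part of the cost and $\gamma$ the rough part:
\begin{equation*}
F(t,\cdot)=\Phi_0[\beta(t)]+\Phi_1[\gamma(t)],\qquad G=\Psi_0[\beta(0)]+\Psi_1[\gamma(0)].
\end{equation*}
By Lemma \ref{field} and \eqref{small}, this pair is admissible with $a_1=2\kappa_M(g_\Phi)$ and $b_1=2\kappa_M(g_\Psi)$. Denote its functional $B_T$ by $B^{\beta,\gamma}$, and define the best response
\begin{equation*}
\mathcal R(\beta,\gamma)(t,\omega)=r_{X_*(\omega)}(t).
\end{equation*}
By Proposition \ref{bilip}, $\mathcal R(\beta,\gamma)\in\X_M$. It minimizes the strongly convex functional $z\mapsto\E\,B^{\beta,\gamma}(z)$ on $\X$, so it is the only critical point of that functional.

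\begin{proposition}\label{fixed}
\emph{(i)} For each $\beta\in\X$ there is exactly one $\gamma\in\X_M$ with $\gamma=\mathcal R(\beta,\gamma)$.

\emph{(ii)} There is exactly one $\gamma\in\X_M$ with $\gamma=\mathcal R(\gamma,\gamma)$.
\end{proposition}

\begin{proof}
Given $\gamma\in\X_M$, we define an action $\mathcal B_\gamma$ on $\X$. In case (i), let $\mathcal B_\gamma(z)=\E\,B^{\beta,\gamma}(z)$. In case (ii), we add the rough cost generated by $\gamma$ to the action of \cite{BR}:
\begin{multline*}
\mathcal B_\gamma(z)=\E\int_0^TL(z,\dot z)+\tfrac12\Phi_0(z-\tilde z)+\Phi_1[\gamma(t)](z)\,dt\\
+\E\Big[\tfrac12\Psi_0(z(0)-\tilde z(0))+\Psi_1[\gamma(0)](z(0))\Big].
\end{multline*}
For $z,\bar z\in\X$ and $\xi=z-\bar z$, we have in both cases
\begin{equation}\label{mono2}
\big(\mathcal B_\gamma'(z)-\mathcal B_\gamma'(\bar z)\big)\xi\ge\frac\delta2\|\xi\|_\X^2 .
\end{equation}
This follows as in \eqref{mono}, using $\frac12\E|\xi(t)-\tilde\xi(t)|^2\le\E|\xi(t)|^2$ in case (ii). Thus $\mathcal B_\gamma$ has exactly one critical point $\Gamma(\gamma)$.

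In case (i), $\Gamma(\gamma)=\mathcal R(\beta,\gamma)$. In case (ii), the evenness of $\Phi_0$ and $\Psi_0$ gives $\mathcal B_\gamma'(z)\xi=\E\,(B^{z,\gamma})'(z)\xi$. So $z=\Gamma(\gamma)$ if and only if $z=\mathcal R(z,\gamma)$. In either case $\Gamma$ maps $\X_M$ into itself, and its fixed points are exactly the trajectories we seek.

Let $z=\Gamma(\gamma)$, $\bar z=\Gamma(\bar\gamma)$ and $\xi=z-\bar z$. Then $\mathcal B_\gamma'(z)\xi=\mathcal B_{\bar\gamma}'(\bar z)\xi=0$. The two actions differ only in their rough terms, and $\gamma,\bar\gamma,\bar z\in\X_M$. By \eqref{mono2}, Lemma \ref{compare}(i) and \eqref{poinc},
\begin{equation*}
\frac\delta2\|\xi\|_\X^2\le\big(\mathcal B_{\bar\gamma}'(\bar z)-\mathcal B_\gamma'(\bar z)\big)\xi\le2\big(T^2\kappa_M(g_\Phi)+T\kappa_M(g_\Psi)\big)\|\gamma-\bar\gamma\|_\X\|\xi\|_\X .
\end{equation*}
By \eqref{small}, $\Gamma$ is a contraction with constant $4/25$ on the complete space $\X_M$.
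\end{proof}

Since $J[\cdot\,;\gamma]=B^{\gamma,\gamma}$, the trajectory in (ii) is a Nash equilibrium.

\subsection{Every Equilibrium is Regular}

\begin{proposition}\label{weakstrong}
If $\beta\in\X$ is a Nash equilibrium, then $\beta\in\X_M$ and $\beta=\mathcal R(\beta,\beta)$.
\end{proposition}

\begin{proof}
Take $\gamma\in\X_M$ with $\gamma=\mathcal R(\beta,\gamma)$, as provided by Proposition \ref{fixed}(i). For every path $r$,
\begin{equation*}
J[r;\beta]=B^{\beta,\gamma}(r)+\int_0^T\big(\Phi_1[\beta(t)]-\Phi_1[\gamma(t)]\big)(r(t))\,dt+\big(\Psi_1[\beta(0)]-\Psi_1[\gamma(0)]\big)(r(0)).
\end{equation*}
By \eqref{growth}, the absolutely convergent integrals in Lemma \ref{compare}(ii), with $X=\gamma(t)$ and $Y=\beta(t)$, are bounded uniformly in $t$. Hence $\omega\mapsto J[\gamma(\cdot,\omega);\beta]$ is integrable. The negative part of $\omega\mapsto J[\beta(\cdot,\omega);\beta]$ is integrable by the quadratic lower bound on the kernels.

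Almost every player finds $\beta(\cdot,\omega)$ at least as good as $\gamma(\cdot,\omega)$. Integrating in $\omega$, and using \eqref{gap}, Lemma \ref{compare}(ii), \eqref{poinc} and \eqref{small}, we get
\begin{align*}
0&\ge\E\,J[\beta;\beta]-\E\,J[\gamma;\beta]\\
&=\E\big[B^{\beta,\gamma}(\beta)-B^{\beta,\gamma}(\gamma)\big]+\int_0^TQ_{\Phi_1}(\gamma(t),\beta(t))\,dt+Q_{\Psi_1}(\gamma(0),\beta(0))\\
&\ge\left(\frac\delta4-\frac{6\delta}{25}\right)\|\beta-\gamma\|_\X^2 .
\end{align*}
The constant equals $\delta/100$, so $\beta=\gamma$.
\end{proof}

Propositions \ref{fixed}(ii) and \ref{weakstrong} show that there is exactly one Nash equilibrium $\gamma$, and that $\gamma(t)=S_t\circ X_*$.

\section{Differentiability of \texorpdfstring{$u$}{u} and its Hamilton--Jacobi Equation}\label{secHJ}

Let $\gamma$ be the equilibrium. We use the notation of Section \ref{secind} for the admissible pair $F(t,\cdot)=\Phi[\gamma(t)]$, $G=\Psi[\gamma(0)]$. Define $u(0,\cdot)=G$ and $u(t,x)=\min\{B_t(r):r(t)=x\}$ for $t>0$.

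\begin{proposition}
The pair $(u,\gamma)$ is a classical solution.
\end{proposition}

\begin{proof}
The differential system in \eqref{EL} is globally Lipschitz in $(r,Z)$. So the minimizer defining $u(t,x)$ extends to a solution on $[0,T]$; for $t=0$ we start from $(x,\nabla G(x))$. The extension is critical for $B_T$, hence equals some $r_q$. Thus $S_t$ is onto, and
\begin{equation*}
u(t,r_q(t))=B_t(r_q)\qquad\text{for all }t,q .
\end{equation*}
Set $P(t,x)=Z_q(t)$ with $q=S_t^{-1}(x)$. The bound $|S_t^{-1}(x)-S_s^{-1}(y)|\le M|x-S_t(S_s^{-1}(y))|$ shows that $q$ depends continuously on $(t,x)$. By \eqref{harnack}, $P$ is continuous and $P(t,\cdot)$ is $(M/T)$--Lipschitz.

Let $x=r_q(t)$ and $\bar x=r_{\bar q}(t)$. Taylor's Theorem, Proposition \ref{bilip} and \eqref{EL} give
\begin{equation*}
u(t,\bar x)-u(t,x)=B_t'(r_q)(r_{\bar q}-r_q)+O(|\bar q-q|^2)=\langle Z_q(t),\bar x-x\rangle+O(|\bar x-x|^2).
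\end{equation*}
Hence $\nabla_qu=P$. With $v=\dot r_q(t)$ we also have, as $h\to0$,
\begin{align*}
u(t+h,r_q(t+h))-u(t,x)&=h\big(L(x,v)+F(t,x)\big)+o(h),\\
u(t+h,r_q(t+h))-u(t+h,x)&=h\langle P(t,x),v\rangle+o(h).
\end{align*}
Subtracting, and using $P(t,x)=\nabla_vL(x,v)$, we obtain $\partial_tu(t,x)=F(t,x)-H(x,P(t,x))$. This is continuous, so $u\in C^1$ and the first equation of \eqref{system} holds. The second is the first equation of \eqref{EL}, and the third holds by definition.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The Gauges of Singular and Sobolev Kernels}\label{secgauge}

\subsection{Kernels with a Point Singularity}

\begin{proof}[Proof of Theorem \ref{classes}(i)]
Let $\Theta\in\K_\sigma(A)$ and $D\Theta=\nabla\Theta$ away from the origin. We show that $g(x)=\max\{2^\sigma,11\}A|x|^{-\sigma}$ is a gauge.

For \eqref{G1}, let $0<|x|\le|y|$. If $|x-y|\le|y|/2$, the Hessian is at most $2^\sigma A|y|^{-\sigma}$ on the segment $[x,y]$, which suffices. Otherwise $|x|\le|y|<2|x-y|$, and
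\begin{equation*}
|\nabla\Theta(x)|+|\nabla\Theta(y)|\le2A(|x|^{-\sigma}+|y|^{-\sigma})|x-y| .
\end{equation*}

For \eqref{G2}, let $x\ne0$. If $|y-x|\le|x|/2$, Taylor's Theorem applies in the same way. Otherwise $|x|<2|y-x|$ and $|y|<3|y-x|$. Put $\Delta=A|x|^{-\sigma}|y-x|^2$, so that $|\nabla\Theta(x)||y-x|\le2\Delta$. If $|y|\le|x|$, then \eqref{class} gives $\Theta(y)\ge\Theta(x)-4\Delta$. If $|y|>|x|$, the same bound holds at $z=|x|y/|y|$, and
\begin{equation*}
|\Theta(y)-\Theta(z)|\le A\int_{|x|}^{|y|}\rho^{1-\sigma}\,d\rho\le\frac12A|x|^{-\sigma}|y|^2\le\frac92\Delta .
\end{equation*}
The total error is at most $11\Delta$, which proves \eqref{G2}.

Now let $S$ be $M$--bi-Lipschitz and $q\in\R^d$. The range of $S$ is closed, so it has a point $S(q')$ nearest to $q$. Then $|q'-x|\le M|S(q')-S(x)|\le2M|q-S(x)|$ for all $x$. Therefore
\begin{equation}\label{riesz}
U_\sigma(S\circ X)\le(2M)^\sigma U_\sigma(X)\qquad\text{for every }X\in\HH .
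\end{equation}
Thus $\kappa_M(g)\le\max\{2^\sigma,11\}(2M)^\sigma A\,U_\sigma(X_*)$, and Theorem \ref{main} applies.
\end{proof}

\subsection{Sobolev Kernels}

\begin{proof}[Proof of Theorem \ref{classes}(ii)]
Let $\Theta$ be $\Phi_1$ or $\Psi_1$. We use a pointwise Taylor estimate of the kind introduced by Calder\'on and Zygmund \cite{CZ}. Fix $\ell$ with $\max\{1,d/2\}<\ell<p$, and let $h^\ell$ be the Hardy--Littlewood maximal function of $\|\nabla^2\Theta\|^\ell$. The maximal theorem in $L^{p/\ell}$ gives $\|h\|_{L^p}\le C\|\nabla^2\Theta\|_{L^p}$.

Suppose $h(x)<\infty$. Apply the Poincar\'e Inequality twice and the embedding $W^{2,\ell}\subset C^0$ on the unit ball, and rescale. For each $j\in\mathbb Z$ this gives an affine function $P_j$ with
\begin{equation*}
\sup_{B(x,2^j)}|\Theta-P_j|\le C4^jh(x).
\end{equation*}
Comparing $P_j$ and $P_{j-1}$ on the smaller ball gives $|\nabla P_j-\nabla P_{j-1}|\le C2^jh(x)$. So $\nabla P_j$ has a limit $D\Theta(x)$ as $j\to-\infty$, and $|\nabla P_j-D\Theta(x)|\le C2^jh(x)$. Choosing $j$ with $2^{j-1}\le|y-x|<2^j$, we obtain
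\begin{equation*}
|\Theta(y)-\Theta(x)-\langle D\Theta(x),y-x\rangle|\le Ch(x)|y-x|^2\qquad\text{for all }y .
\end{equation*}
In particular $D\Theta(x)$ is the classical gradient. We set $D\Theta=0$ on $\{h=\infty\}$.

If $h(x),h(y)<\infty$, the affine approximations at $x$ and $y$ differ by at most $C(h(x)+h(y))|x-y|^2$ on $B(x,|x-y|)$. Hence $|D\Theta(x)-D\Theta(y)|\le C(h(x)+h(y))|x-y|$. It follows that $g(x)=C(h(x)+h(-x))$ is a gauge.

The preimage of a Borel set $E$ under an $M$--bi-Lipschitz map $S$ has measure at most $M^d|E|$. By H\"older's Inequality,
\begin{equation*}
\int_{\R^d} g(q-S(x))\,m_*(x)\,dx\le M^{d/p}\|g\|_{L^p}\|m_*\|_{L^{p'}} .
\end{equation*}
Thus $\kappa_M(g)\le CM^{d/p}\|\nabla^2\Theta\|_{L^p}\|m_*\|_{L^{p'}}$, and Theorem \ref{main} applies.
\end{proof}

\section{The Sharpness of the Assumptions}\label{secsharp}

In this section $L=|v|^2/2$ and $\Phi=0$. When $\Psi$ is bounded and continuous, optimal paths are straight lines. An equilibrium is then the same as a position $Y=\gamma(0)\in\HH$ such that, for almost every $\omega$,
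\begin{equation}\label{static}
Y(\omega)\quad\text{minimizes}\quad y\mapsto\frac{|y-X_*(\omega)|^2}{2T}+\Psi[Y](y).
\end{equation}

\subsection{Two Equilibria from an Oscillating Kernel}

A rapidly oscillating kernel assigns a phase to each player. In one equilibrium the phases stay spread out, and a second equilibrium has lower action. The model for this mechanism is synchronization in the Kuramoto Mean Field Game \cite{CCS}.

\begin{proposition}\label{two}
Let $X_*$ be non-atomic. Let $w:\R^d\to\R$ be smooth, even and positive definite, with $w$ and its derivatives up to order three bounded. Suppose that some measurable $O\subset\Omega$ satisfies
\begin{equation}\label{unstable}
\int_{O^2}w(X_*(\omega)-X_*(\tilde\omega))\,d\omega d\tilde\omega>\frac2T|O| .
\end{equation}
Then there are $c\in(0,1)$, a unit vector $\nu$ and arbitrarily large $N$ such that the game with kernel
\begin{equation*}
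\Psi^N(x)=-cN^{-2}w(x)\cos(N\langle\nu,x\rangle)
\end{equation*}
has at least two Nash equilibria.
\end{proposition}

\begin{proof}
We have $X_*\ne\tilde X_*$ almost everywhere. By Fubini's Theorem we can choose $\nu$ so that $\theta=\langle\nu,X_*\rangle$ satisfies $\theta\ne\tilde\theta$ almost everywhere. As in Wiener's Lemma, for $f\in L^1(\Omega;\mathbb C)$ and $k=1,2$,
\begin{equation*}
\frac1R\int_0^R\big|\E fe^{ikN\theta}\big|^2dN=\E\left[f\,\overline{\tilde f}\;\frac1R\int_0^Re^{ikN(\theta-\tilde\theta)}dN\right]\longrightarrow0\qquad(R\to\infty).
\end{equation*}
Using a countable dense set of $f$, we find a sequence $N\to\infty$ along which $e^{\pm iN\theta}$ and $e^{\pm2iN\theta}$ tend to zero weakly-$*$ in $L^\infty$. All limits below are along this sequence.

The convergence is uniform on precompact subsets of $L^1$. The functions $w(y-X_*)$, $y\in\R^d$, form such a subset, by the Arzel\`a--Ascoli Theorem and dominated convergence. So do their pairwise products. Hence
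\begin{equation}\label{osc}
\sup_y\big|\E\,w(y-X_*)e^{\pm iN\theta}\big|\to0,\qquad
\sup_{y,y'}\big|\E\,w(y-X_*)w(y'-X_*)e^{\pm2iN\theta}\big|\to0 .
\end{equation}

Let $\mathsf W$ be the integral operator on $\Omega$ with kernel $w(X_*-\tilde X_*)$. It is compact and self-adjoint on $L^2$, and it maps $L^2$ boundedly into $L^\infty$. By \eqref{unstable} we can choose $c\in(0,1)$ so that $\tau=cT/2$ satisfies
\begin{equation*}
\alpha\coloneqq\tau\langle\mathsf W1_O,1_O\rangle_{L^2}-|O|>0
\end{equation*}
and $1/\tau$ is not an eigenvalue of $\mathsf W$. Then $I-\tau\mathsf W$ is invertible on $L^2$. It is also invertible on $L^\infty$, because its inverse equals $I+\tau\mathsf W(I-\tau\mathsf W)^{-1}$.

Let $\mathsf V$ be multiplication by $e^{iN\theta}$, and define the real operator
\begin{align*}
\mathsf K_N&=I-\tau\mathsf V\mathsf W\mathsf V^{-1}-\tau\mathsf V^{-1}\mathsf W\mathsf V\\
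&=(I-\tau\mathsf V\mathsf W\mathsf V^{-1})(I-\tau\mathsf V^{-1}\mathsf W\mathsf V)-\tau^2\mathsf V\mathsf W\mathsf V^{-2}\mathsf W\mathsf V .
\end{align*}
By \eqref{osc}, the kernel of $\mathsf W\mathsf V^{-2}\mathsf W$ tends to zero uniformly. So for large $N$ the operators $\mathsf K_N$ have uniformly bounded inverses on $L^\infty$.

\begin{claim}\label{c1}
For large $N$ there is an equilibrium $Y_N=X_*+\xi_N/N$ with $\|\xi_N\|_{L^\infty}\to0$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c1}]
For $\xi\in L^\infty(\Omega;\R^d)$ and $Y=X_*+\xi/N$, set
\begin{equation*}
\mathcal G_N(\xi)=\xi+TN\,\nabla\Psi^N[Y](Y),\qquad\text{so that}\qquad
\mathcal G_N'(\xi)\eta=\eta+T\int_\Omega\nabla^2\Psi^N(Y-\tilde Y)(\eta-\tilde\eta)\,d\tilde\omega .
\end{equation*}
Uniformly in $x$, we have $\nabla^3\Psi^N=O(N)$ and
\begin{align*}
N\nabla\Psi^N(x)&=c\,w(x)\sin(N\langle\nu,x\rangle)\,\nu+O(N^{-1}),\\
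\nabla^2\Psi^N(x)&=c\,w(x)\cos(N\langle\nu,x\rangle)\,\nu\otimes\nu+O(N^{-1}).
\end{align*}
So $\mathcal G_N'$ is Lipschitz on $L^\infty$, uniformly in $N$. By \eqref{osc}, $\|\mathcal G_N(0)\|_{L^\infty}\to0$ and $\sup_y\|\nabla^2\Psi^N[X_*](y)\|\to0$. Writing $\eta^\perp$ for the part of $\eta$ orthogonal to $\nu$, we deduce that
\begin{equation}\label{lin}
\mathcal G_N'(0)\eta=\eta^\perp+\big(\mathsf K_N\langle\nu,\eta\rangle\big)\nu+o(1)\|\eta\|_{L^\infty}\qquad\text{in }L^\infty .
\end{equation}
Thus $\|\mathcal G_N'(0)^{-1}\|\le C_1$ for large $N$, with $C_1$ independent of $N$.

For large $N$, the map $\xi\mapsto\xi-\mathcal G_N'(0)^{-1}\mathcal G_N(\xi)$ is therefore a $\frac12$--contraction of the closed ball of radius $2C_1\|\mathcal G_N(0)\|_{L^\infty}$ into itself. Its fixed point $\xi_N$ is a zero of $\mathcal G_N$ and tends to zero. Moreover,
\begin{equation*}
\sup_y\|\nabla^2\Psi^N[Y_N](y)\|\le\sup_y\|\nabla^2\Psi^N[X_*](y)\|+C\|\xi_N\|_{L^\infty}\to0 .
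\end{equation*}
So the function in \eqref{static} is convex for large $N$. The equation $\mathcal G_N(\xi_N)=0$ says that $Y_N(\omega)$ is a critical point of it.
\end{proof}

Consider the action $\mathcal E_N(Y)=\frac1{2T}\E|Y-X_*|^2+\frac12\E\,\Psi^N(Y-\tilde Y)$ on $\HH$.

\begin{claim}\label{c2}
For large $N$, the equilibrium $Y_N$ does not minimize $\mathcal E_N$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c2}]
Let $f_N(\xi)=TN^2\big(\mathcal E_N(X_*+\xi/N)-\mathcal E_N(X_*)\big)$. Since $\Psi^N$ is even, $f_N'(\xi)\eta=\E\langle\mathcal G_N(\xi),\eta\rangle$. Hence, uniformly in $N$,
\begin{equation*}
f_N(\xi)=\E\langle\mathcal G_N(0),\xi\rangle+\tfrac12\E\langle\mathcal G_N'(0)\xi,\xi\rangle+O(\|\xi\|_{L^\infty}^3).
\end{equation*}
In particular $f_N(\xi_N)\to0$. Now let $\phi_N=1_O\sin(N\theta)$. Then $\E\phi_N^2\to|O|/2$, and $\mathsf V^{\mp1}\phi_N\rightharpoonup\pm1_O/(2i)$ weakly in $L^2$. The compactness of $\mathsf W$ gives $\langle\mathsf K_N\phi_N,\phi_N\rangle_{L^2}\to-\alpha/2$. By \eqref{lin}, for fixed $s>0$,
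\begin{equation*}
\limsup_N f_N(s\phi_N\nu)\le-\frac\alpha4s^2+Cs^3 ,
\end{equation*}
which is negative when $s$ is small.
\end{proof}

\begin{claim}\label{c3}
For every $N$, some equilibrium minimizes $\mathcal E_N$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c3}]
Consider the probability measures $\pi$ on $\R^d\times\R^d$ whose first marginal is the law of $X_*$. Writing $\mu$ for the second marginal, set
\begin{equation*}
\mathcal E(\pi)=\int\frac{|y-x|^2}{2T}\,d\pi+\frac12\iint\Psi^N(y-y')\,d\mu(y)d\mu(y').
\end{equation*}
Since $\Psi^N$ is bounded and continuous, $\mathcal E$ is lower semicontinuous with tight sublevel sets. So minimizers exist.

Let $\pi$ be any minimizer and put $j(x,y)=|y-x|^2/(2T)+\Psi^N*\mu(y)$. Choose a Borel map $S$ such that $S(x)$ minimizes $j(x,\cdot)$, and let $\pi'$ be the law of $(X_*,S(X_*))$. For $0\le s\le1$,
\begin{equation*}
\mathcal E(\pi+s(\pi'-\pi))=\mathcal E(\pi)+s\int j\,d(\pi'-\pi)+\frac{s^2}2\iint\Psi^N(y-y')\,d(\mu'-\mu)(y)\,d(\mu'-\mu)(y').
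\end{equation*}
The coefficient of $s$ is nonnegative by minimality and nonpositive by the choice of $S$. So it vanishes, and every minimizer $\pi$ is concentrated on the pairs $(x,y)$ for which $y$ minimizes its own cost $j(x,\cdot)$.

The coefficient of $s^2$ is nonpositive, because $-\Psi^N$ is a product of positive definite functions. Therefore $\pi'$ is a minimizer too. Applying the previous conclusion to $\pi'$ shows that $Y=S(X_*)$ satisfies \eqref{static}, and this $Y$ minimizes $\mathcal E_N$.
\end{proof}

By Claim \ref{c2}, the equilibria of Claims \ref{c1} and \ref{c3} are different.
\end{proof}

\subsection{The Counterexamples}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $\Psi(x)=\varepsilon'|x|^{2-\sigma}/(\sigma-2)$, or $\Psi(x)=-\varepsilon'\log|x|$ if $\sigma=2$, extended to the origin by its limit. It is radially decreasing and lies in $\K_\sigma(\varepsilon)$ for small $\varepsilon'>0$. Since $\sigma<d$, its distributional Laplacian is $-\varepsilon'(d-\sigma)|x|^{-\sigma}$.

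Suppose $(u,\gamma)$ is a classical solution. Then $u(0,\cdot)=\Psi[\gamma(0)]$ has a bounded Laplacian. By Fubini's Theorem, $q\mapsto\E|q-\gamma(0)|^{-\sigma}$ is essentially bounded. It is lower semicontinuous, so $U_\sigma(\gamma(0))<\infty$. But $X_*$ is the image of $\gamma(0)$ under the flow of the Lipschitz field $\nabla_qu$, and this flow is bi-Lipschitz. By \eqref{riesz}, $U_\sigma(X_*)<\infty$, a contradiction.

\smallskip

(ii) Let $w(x)=\varepsilon'(\rho^2+|x|^2)^{-\sigma/2}$. This is a mixture of Gaussians, hence positive definite. Split the kernel of Proposition \ref{two} as
\begin{equation*}
\Psi_0=-cN^{-2}w,\qquad\Psi_1=c\,w\,\phi,\qquad\phi(x)=N^{-2}\big(1-\cos(N\langle\nu,x\rangle)\big).
\end{equation*}
For $j=0,1,2$ we have $|\nabla^j\phi|\le|x|^{2-j}$ and $|\nabla^jw|\le C\varepsilon'|x|^{-\sigma-j}$, with $C$ independent of $\rho$. Also $\Psi_1\ge0$. So we can fix $\varepsilon'$ such that $\Psi_1\in\K_\sigma(\varepsilon)$ for all $\rho,c,\nu,N$.

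Since $I_\sigma(X_*)=\infty$, monotone convergence provides $O$ and $\rho>0$ for which \eqref{unstable} holds. Proposition \ref{two} gives two equilibria for some $N$ so large that $\|\nabla^2\Psi_0\|_{L^\infty}\le\varepsilon$.

For the example, let the law of $X_*$ be the product of $d$ copies of the symmetric Cantor measure with ratio $2^{-d/\sigma}$. A ball of radius $\rho\le1$ centered on its support has mass comparable to $\rho^\sigma$. So $X_*$ is non-atomic and $s$--Frostman for $s\le\sigma$. Moreover $\E|q-X_*|^{-\sigma}=\infty$ at every point $q$ of the support, whence $I_\sigma(X_*)=\infty$.

\smallskip

(iii) Since $\ell<p'$, we can choose $s\in(0,d/p)$ with $(d-s)\ell<d$. Let $X_*$ have density proportional to $|x|^{s-d}$ on the unit ball. This density is in $L^\ell$. Take $w(x)=\varepsilon'\rho^{-d/p}e^{-|x|^2/\rho^2}$, where $\varepsilon'$ is chosen so that $\|w\|_{L^p}=\varepsilon/2$ for every $\rho$.

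For $\rho\le1$ and $O=\{|X_*|\le\rho\}$ we have $|O|=\rho^s$. The left side of \eqref{unstable} is then at least $\varepsilon'e^{-4}\rho^{s-d/p}|O|$, so \eqref{unstable} holds for small $\rho$. For this $\rho$ we have $\|\nabla^2\Psi^N\|_{L^p}\le\varepsilon/2+O(N^{-1})$, and Proposition \ref{two} applies.

\smallskip

(iv) Let $\chi,\psi$ be smooth nondecreasing functions on $[0,\infty)$, both constant on $[2,\infty)$, with $\chi(t)=t$ and $\psi(t)=0$ on $[0,1]$, and $\psi(2)=1$. Put $R=\|X_*\|_{L^\infty}+2$, $K=R^2/(2T)$ and
\begin{equation*}
\Psi(x)=K\rho\,\chi(|x|/\rho)+\frac Kn\sum_{j=1}^n\psi(2^j|x|/\rho),\qquad0<\rho\le1 .
\end{equation*}
The Hessians of the terms in the sum are supported in non-overlapping annuli. Since $1<p\le d/2$, we get $\Psi\in W^{2,p}_{\mathrm{loc}}$ and
\begin{equation*}
\|\nabla^2\Psi\|_{L^p}\le CK\big(\rho^{d/p-1}+n^{1/p-1}\big),
\end{equation*}
which is at most $\varepsilon$ for small $\rho$ and large $n$.

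We have $\Psi(0)=0$ and $\Psi(x)\ge K\min\{|x|,1\}$. If $|z|\le1$, then $|z-X_*|\le R$, and for every $y$,
\begin{equation*}
\frac{|z-X_*|^2-|y-X_*|^2}{2T}\le\frac{\min\{2R|y-z|,R^2\}}{2T}\le\Psi(y-z).
\end{equation*}
So the constant $Y\equiv z$ satisfies \eqref{static} for every $z$ in the unit ball.
\end{proof}

\section{Conclusion}

Under \eqref{assL}--\eqref{assC}, the averaged condition \eqref{small} gives a unique Nash equilibrium together with a classical solution of \eqref{system}. For $L=|v|^2/2$ and $0<\sigma<d$, Theorems \ref{classes}(i) and \ref{sharp}(i) combine into an equivalence: this conclusion holds on some horizon for all $\Phi,\Psi\in\K_\sigma(1)$ if and only if $U_\sigma(X_*)<\infty$.

For uniqueness alone, with the same Lagrangian, say that a non-atomic $X_*$ has a \emph{uniform horizon} if there is $T>0$ for which the game has exactly one equilibrium whenever $\Phi_0,\Psi_0$ are even and $C^2$ with Hessians bounded by $1$, and $\Phi_1,\Psi_1\in\K_\sigma(1)$. We have proved
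\begin{equation*}
U_\sigma(X_*)<\infty\implies X_*\text{ has a uniform horizon}\implies I_\sigma(X_*)<\infty .
\end{equation*}
In particular, for $0<s\le d$, every $s$--Frostman datum has a uniform horizon if and only if $s>\sigma$. We do not decide whether data with $I_\sigma(X_*)<\infty=U_\sigma(X_*)$ have a uniform horizon, and the Coulomb exponent $\sigma=d$ is not covered.

\begin{thebibliography}{FGV25}

\bibitem[BM24]{BM} M. Bansil and A. R. M\'esz\'aros, \emph{Hidden monotonicity and canonical transformations for mean field games and master equations}, arXiv:2403.05426.

\bibitem[BC20]{BC} M. Bardi and P. Cardaliaguet, \emph{Convergence of some Mean Field Games systems to aggregation and flocking models}, arXiv:2004.04403.

\bibitem[BR22]{BR} D. Block and M. Reyes Rivas, \emph{The existence and uniqueness of a Nash equilibrium in Mean Field Game theory}, arXiv preprint, October 2022.

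\bibitem[CZ61]{CZ} A. P. Calder\'on and A. Zygmund, \emph{Local properties of solutions of elliptic partial differential equations}, Studia Math. 20 (1961).

\bibitem[CCS23]{CCS} R. Carmona, Q. Cormier and H. M. Soner, \emph{Synchronization in a Kuramoto mean field game}, Comm. Partial Differential Equations 48 (2023).

\bibitem[FGV25]{FGV} R. Ferreira, D. Gomes and V. Voskanyan, \emph{Weak-strong uniqueness for solutions to mean-field games}, arXiv:2502.20081.

\bibitem[GM20]{GM} W. Gangbo and A. R. M\'esz\'aros, \emph{Global well-posedness of master equations for deterministic displacement convex potential mean field games}, arXiv:2004.01660.

\bibitem[GS15]{GS} W. Gangbo and A. \'Swi\k{e}ch, \emph{Existence of a solution to an equation arising from the theory of mean field games}, J. Differential Equations 259 (2015).

\bibitem[GV13]{GV} D. A. Gomes and V. K. Voskanyan, \emph{Extended deterministic mean-field games}, arXiv:1305.2600.

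\bibitem[Haj96]{Ha} P. Haj\l asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. 5 (1996).

\bibitem[JM25]{JM} J. Jackson and A. R. M\'esz\'aros, \emph{Quantitative convergence for displacement monotone Mean Field Games of controls}, arXiv:2507.17014.

\bibitem[LL07]{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).

\bibitem[Loe06a]{Lo1} G. Loeper, \emph{The reconstruction problem for the Euler--Poisson system in cosmology}, Arch. Ration. Mech. Anal. 179 (2006).

\bibitem[Loe06b]{Lo2} G. Loeper, \emph{Uniqueness of the solution to the Vlasov--Poisson system with bounded density}, J. Math. Pures Appl. 86 (2006).

\bibitem[May18]{Ma} S. Mayorga, \emph{Short time solution to the master equation of a first order mean field game system}, arXiv:1811.08964.

\bibitem[MM21]{MM} A. R. M\'esz\'aros and C. Mou, \emph{Mean Field Games systems under displacement monotonicity}, arXiv:2109.06687.

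\bibitem[Ser20]{Se} S. Serfaty, \emph{Mean field limit for Coulomb-type flows}, with an appendix by M. Duerinckx and S. Serfaty, Duke Math. J. 169 (2020).

\end{thebibliography}

\end{document}
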